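\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Finite-Sample Valid Tests of Treatment Effect Heterogeneity
Attain Oracle Power against Weak Effects of Any Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Machine learning (ML) tests of treatment effect heterogeneity can
over-reject under cross-fitting, and the usual safeguards appear to
cost power. We show that this cost vanishes when effects are weak.
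Consider an oracle who knows the outcome distribution up to the
conditional average treatment effect (CATE), in a working model whose
density is affine in the CATE. The oracle may use any test that is
calibrated given the covariates. We convert that test into a randomized
sequential test of Neyman's null hypothesis of a constant CATE. The new
test is valid in finite samples, assuming only random sampling,
randomization, and a known bound on a conditional third moment. With
$(1+o(1))n$ units, its power is within $o(1)$ of the power that the
oracle has in the working model with $n$ units. This holds at every
population whose CATE is uniformly small and whose conditional variance
is at most the inverse information of the working model. The error does
not depend on the covariate dimension, the ML algorithm, or the
complexity of the CATE. We obtain an efficiency bound for arbitrary
classes of weak alternatives, and a similar result for all procedures
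with a fixed number of possible outputs. Neither weak effects nor the
limit on outputs can be dropped. The construction is not computationally
efficient.

\bigskip
\noindent{\bf Key Words:} causal heterogeneity, cross-fitting,
efficiency bound, invariance principle, sequential validation, weak null
hypothesis
\end{abstract}

\section{Introduction}

When an ML algorithm reports that a treatment works better for some
people than for others, the first question is whether it has found
anything but noise. Imai and Li (2025) address this question within
Neyman's repeated sampling framework. They sort units by an ML score,
estimate the sorted group average treatment effects (GATES), and test
whether these are equal. They ask three things of a test. It should
accommodate a generic algorithm. It should address a weak null
hypothesis, under which individual effects may still vary. It should
also use the whole sample efficiently, which is their reason for
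cross-fitting.

These goals seem to conflict. The randomization tests of Ding et al.\
(2016) are exact for any statistic, but they concern sharp null
hypotheses. Cross-fitted tests of the weak null rely on asymptotic
approximations, which can fail because the learned ranking is unstable
when there is nothing to learn. Sequential validation restores the level
by training only on earlier observations, and so seems to waste data.
Wager (2024), who proposed it for this problem, closes by asking what the
optimal performance of in-sample validation is.

We answer this question for weak effects, meaning that the CATE is
uniformly small relative to the noise. Our benchmark is an oracle who
knows the entire outcome distribution apart from the CATE, in a working
model with density affine in the CATE. The oracle may cross-fit any
algorithm and obtain critical values by simulation given the covariates.
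Theorem~\ref{thm:test} turns any such test into a sequential validation
test of Neyman's null hypothesis. Under a known conditional third moment
bound, this test is valid in finite samples whether or not the working
model is correct and whether or not effects are weak. With an arbitrarily
small fraction of additional units, it reproduces the oracle's power
function at all populations with sufficiently weak effects and no larger
variance.

The approximation is uniform over all measurable CATE functions in this
range, on any covariate space. It covers smooth functions, sparse
interactions, neural networks, and functions far too complex to estimate.
It does not require the oracle's statistic to have a limiting
distribution, or the alternatives to be contiguous to the null. As a
consequence, the best power that can be guaranteed against any class of
weak alternatives is essentially that of a least favorable model
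(Corollary~\ref{cor:bound}). Cross-fitting cannot improve on this
guarantee, however it is calibrated given the covariates.

The construction rests on one observation. Given the covariates, the
oracle's power is a polynomial in the units' CATEs, of degree at most one
in each. Substituting unbiased unit-level estimates gives an unbiased
estimate of that power. These estimates lie far outside the range in
which the polynomial is a probability. We show that, after the oracle's
test is slightly modified, the result is nevertheless very nearly a
probability, and we reject with that probability. The same argument
reproduces any procedure with a fixed number of outputs
(Theorem~\ref{thm:transfer}).

Our results establish what is statistically possible. The constants are
far too conservative for practical use, and the construction involves
sums with exponentially many terms. We therefore report no simulation or
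empirical study.

\paragraph{Related Literature.}
Crump et al.\ (2008) test the constancy of a smooth CATE with sieves.
Chernozhukov et al.\ (2025) allow generic algorithms and aggregate over
many sample splits. He and Yan (2026) show that the cross-fitted GATES
estimator can have a non-normal null limit under the assumptions of Imai
and Li (2025). They recalibrate it for learners driven by finitely many
coefficients, and give examples in which it is more powerful than
fold-wise sequential tests. Fava (2026) obtains a normal limit under a
locality condition on the learner. These are large-sample results for
particular statistics, and they do not identify the best attainable
power. The sequential approach of Wager (2024) builds on Luedtke and van
der Laan (2016).

For a single bounded mean, Romano and Wolf (2000) show that finite-sample
validity is compatible with asymptotic efficiency. Martinez-Taboada and
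Ramdas (2026) achieve this with a martingale that tracks the conditional
probability that the Gaussian test rejects. Koning and van Meer (2025)
sequentialize an arbitrary test of a fully specified null by its Doob
martingale. Our statistic is related to both. The difference is that it
tracks an arbitrary test of an infinite-dimensional problem, while
remaining a martingale under every distribution in Neyman's null.

Theorem~\ref{thm:transfer} compares experiments for decision problems
with finitely many actions (Torgersen, 1991). Asymptotic equivalence
results for nonparametric regression cover all decision problems, but
need smoothness (Brown and Low, 1996; Grama and Nussbaum, 2002). That the
noise matters only through its Fisher information is known for the mutual
information in low-rank matrix models (Lesieur et al., 2015), and for the
low coordinate degree advantage under dilute priors (Kunisky, 2024). We
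are not aware of an earlier result that matches the power function of
every test with no structural restriction on the signal.

Our proofs adapt the invariance principle of Mossel et al.\ (2010) and
the exponential mechanism of McSherry and Talwar (2007). Canonne et al.\
(2019) study optimal tests of simple hypotheses that are insensitive to
single observations, and Lou et al.\ (2024) use signed kernels to map
between statistical models. The least favorable model is an idea of Stein
(1956).

\section{The Proposed Methodology}

\subsection{Setup}

Unit $i$ has covariates $X_i$ in an arbitrary measurable space, potential
outcomes $Y_i(0)$ and $Y_i(1)$, and a binary treatment $T_i$. We observe
$Y_i=Y_i(T_i)$. The CATE is $\tau(x)=\E\{Y_i(1)-Y_i(0)\mid X_i=x\}$.
Conditional distributions are specified, and conditions imposed, for
every $x$.

\begin{assumption}[Random Sampling and Randomization]\label{asm:design}
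The triples $(X_i,Y_i(0),Y_i(1))$ are independent draws from a population
$P$. The treatments are independent of them and of one another, with a
known probability $\Pr(T_i=1)=p\in(0,1)$.
\end{assumption}

For a fixed baseline function $b$, define the pseudo-outcome
\[
\psi_i=\frac{T_i-p}{p(1-p)}\{Y_i-b(X_i)\}.
\]
Randomization gives $\E(\psi_i\mid X_i)=\tau(X_i)$ for any choice of $b$.

\begin{assumption}[Moment Bound]\label{asm:moment}
For a known $B\ge1$, we have
$\E\{|\psi_i-\tau(x)|^3\mid X_i=x\}\le B^3$.
\end{assumption}

Bounded outcomes and a bounded baseline suffice. Some tail restriction is
unavoidable for finite-sample inference about means (Bahadur and Savage,
1956). The null hypothesis is
\[
H_0:\ \text{there is a number $t$ such that $\tau(x)=t$ for all $x$.}
\]
It says that the GATES are equal for every scoring rule. We call a test
\emph{valid} if its rejection probability given the covariates is at most
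$\alpha$ for every population that satisfies $H_0$ and
Assumptions~\ref{asm:design}--\ref{asm:moment}.

\subsection{The Oracle Benchmark}

The oracle observes $n$ independent pairs $(X_i,Z_i)$, where one may think
of $Z_i=(T_i,Y_i)$. A \emph{working model} specifies the law of $Z_i$ when
$X_i=x$ and the CATE at $x$ is $\mu$:
\[
Q_{x,\mu}(dz)=\{1+\mu s_x(z)\}Q_x(dz),\qquad |\mu|\le\epsilon .
\]
Here $Q_x$ is a known distribution and $\int s_x\,dQ_x=0$. The Fisher
information at zero is $I(x)=\int s_x^2\,dQ_x$. We assume it is bounded,
and choose the unit of measurement so that $I(x)\le1$. All objects are
jointly measurable.

The main example is the \emph{least favorable model}. Take any population
in which both arms have conditional mean $b(x)$. Let $Q_x$ be its law of
$(T_i,Y_i)$ given $X_i=x$, and put
\begin{equation}\label{eq:lf}
v(x)=\int\psi^2\,dQ_x,\qquad s_x=\psi/v(x),\qquad I(x)=1/v(x).
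\end{equation}
Since $\psi$ has mean zero within each arm, $Q_{x,\mu}$ describes a
randomized experiment with treatment probability $p$ and CATE $\mu$. For
binary outcomes, this is the model
$\Pr(Y_i=1\mid T_i,X_i=x)=b(x)+(T_i-p)\mu$, up to rescaling. Gaussian
models are treated in Section~\ref{sec:gauss}.

\begin{assumption}[Weak Effects]\label{asm:weak}
We have $\epsilon\le\kappa$ and $\epsilon|s_x(z)|\le\kappa$ for all $x$
and $z$.
\end{assumption}

The constant $\kappa$ will not depend on the sample size. Thus effects
need not shrink at any particular rate.

For $0<a\le\epsilon$ and $c\ge1$, let $\cP(a,c)$ be the class of all
populations that satisfy Assumptions~\ref{asm:design}--\ref{asm:moment}
and
\[
|\tau(x)|\le a,\qquad \V(\psi_i\mid X_i=x)\,I(x)\le c\qquad\text{for all }x.
\]
In the least favorable model, $c$ bounds the ratio of the true variance to
the working variance. For $P$ in this class, $Q^P$ denotes the law under
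which $X_i$ is distributed as in $P$ and $Z_i\sim Q_{X_i,\tau(X_i)}$. The
two laws may be far apart, and even mutually singular.

A known constant may be subtracted from both $\psi_i$ and $\tau$, so the
bound on $\tau$ restricts heterogeneity and not the average effect. This
constant, the baseline, and the working model may come from an independent
pilot sample, in which case our conditions and conclusions are conditional
on it.

\subsection{Reproducing an Arbitrary Procedure}\label{sec:transfer}

Let $\phi$ be any possibly randomized procedure that maps the oracle's $n$
observations to one of $k$ outputs. We have $N\ge(1+\eta)cn$ units from
$P$. Fix their covariates $x_1,\ldots,x_N$ and an accuracy $d\in(0,1)$.
The first two steps below use no real outcomes.

\begin{enumerate}
\item \emph{Thinning.} Imagine $N$ observations from the working model,
each kept independently with probability $\rho=1/\{c(1+\eta/2)\}$ and
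otherwise erased. Let $f$ apply $\phi$ to $n$ of the kept observations,
chosen and ordered at random. If fewer than $n$ are kept, $f$ outputs $1$.

\item \emph{Stabilization.} Replace $f$ by the procedure $F$ of
Lemma~\ref{lem:stable}. Its output distribution is within $d$ of that of
$f$ for all CATEs in $[-\epsilon,\epsilon]$. Changing one observation
changes each output probability of $F$ by at most
\begin{equation}\label{eq:gamma}
\gamma=4\kappa(\log k)/d .
\end{equation}

\item \emph{Extrapolation.} Let $\beta_j(\mu_1,\ldots,\mu_N)$ be the
probability that $F$ outputs $j$ when unit $i$ has CATE $\mu_i$. This
polynomial is affine in each argument. Evaluate it at the observed
pseudo-outcomes $\psi=(\psi_1,\ldots,\psi_N)$.
\end{enumerate}

Write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. Let $\phi^\dagger$ output $j$
with probability proportional to $\beta_j(\psi)_+$.

\begin{theorem}[Transfer of Procedures]\label{thm:transfer}
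Fix $B\ge1$, $k\ge2$, and $\eta,\delta\in(0,1)$, and put $d=\delta/3$.
There is $\kappa>0$, depending only on $(B,k,\eta,\delta)$, with the
following property. For every working model satisfying
Assumption~\ref{asm:weak}, all $n\ge16/(\eta^2d)$, $c\ge1$ and
$N\ge(1+\eta)cn$, and every procedure $\phi$ with $k$ outputs,
\[
\sup_{P\in\cP(\epsilon,c)}
\TV\bigl(\text{law of $\phi^\dagger$ under $P$},\
\text{law of $\phi$ under $Q^P$}\bigr)\le\delta ,
\]
where $\TV$ is the total variation distance.
\end{theorem}

The proof appears in Supplementary Appendix~\ref{app:transfer}. The
theorem applies to a test of any hypothesis about the CATE, such as the
rank-consistency of the GATES for a given scoring rule. It also applies to
$p$-values, estimates, and confidence limits for scalar features of the
CATE, when these are reported on a grid of fixed size. In each case,
operating characteristics computed in the working model hold up to
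$\delta$ throughout $\cP(\epsilon,c)$.

Theorem~\ref{thm:transfer} is silent outside this class. For the test of
homogeneity, we next remove this restriction from the level guarantee.

\subsection{Nonparametric Test of Treatment Effect Heterogeneity}

An \emph{oracle test} is any test $\phi$ whose rejection probability given
the covariates is at most $\alpha$ whenever $Z_i\sim Q_{X_i,t}$ for all
$i$, for each $t\in[-\epsilon,\epsilon]$. It need not be valid for any
other distribution. Any cross-fitted GATES statistic yields an oracle test
once its critical value is chosen in this way.

Apply the three steps above with $k=2$, and let $\beta$ be the polynomial
for the output ``reject.'' Then put the units in a uniformly random order
and relabel them accordingly. For a candidate common effect $t$, define
\[
U_i(t)=\beta(\psi_1,\ldots,\psi_i,t,\ldots,t),\qquad
\Delta_i(t)=\partial_i\beta(\psi_1,\ldots,\psi_{i-1},t,\ldots,t).
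\]
Because $\beta$ is affine in each argument,
\begin{equation}\label{eq:seq}
\beta(\psi)=U_N(t)=U_0(t)+\sum_{i=1}^N\Delta_i(t)(\psi_i-t).
\end{equation}
This is a sequential validation statistic. The score $\Delta_i(t)$ given
to unit $i$ uses only the covariates and the pseudo-outcomes of earlier
units. At the true $t$, the sum is a martingale under every population in
$H_0$.

If the variance is misspecified, this martingale could become very
negative, and truncating it at zero would inflate the level. We guard
against this with an observable check. Define
\begin{equation}\label{eq:const}
\lambda=(1+\eta/4)^{-1/4},\quad q=2+\frac{1-\lambda^2}{3+8B^3},\quad
\theta=\frac{d^q}{3B^3},\quad w=\frac{B}{\sqrt{dN}},
\end{equation}
and
\[
V_i(t)=\sum_{j=1}^i\bigl\{\Delta_j(t)^2\,U_{j-1}(t)_-^{\,q-2}
+|\Delta_j(t)|^q\bigr\}.
\]
Let $\bar\psi$ be the average pseudo-outcome and
$\cI=[\bar\psi-w,\bar\psi+w]$. Let $\cE$ be the event that
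$\cI\subseteq[-\epsilon,\epsilon]$ and $V_N(t)\le\theta$ for all
$t\in\cI$. The proposed test rejects with probability
\begin{equation}\label{eq:test}
\phi^*=\frac{\alpha}{\alpha+4d}\,\min\{1,\beta(\psi)_+\}\,\one_{\cE}.
\end{equation}

\begin{theorem}[Finite-Sample Validity with Oracle Power]\label{thm:test}
Fix $B\ge1$ and $\alpha,\eta,\delta\in(0,1)$, and put $d=\alpha\delta/9$.
There is $\kappa\in(0,\eta/8]$, depending only on
$(B,\alpha,\eta,\delta)$, with the following property. Let the working
model satisfy Assumption~\ref{asm:weak}, and suppose that
\[
\sqrt n\,\epsilon\ge\frac{12B}{\eta\sqrt{\alpha\delta}},\qquad c\ge1,
\qquad N\ge(1+\eta)cn .
\]
For every oracle test $\phi$ on $n$ units, the test $\phi^*$ on $N$ units
has the following two properties.
\begin{enumerate}
\item[(a)] It is valid: $\E_P(\phi^*\mid X_1,\ldots,X_N)\le\alpha$ for
every $P$ that satisfies $H_0$ and
Assumptions~\ref{asm:design}--\ref{asm:moment}.
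\item[(b)] It has the oracle's power:
$|\E_P\phi^*-\E_{Q^P}\phi|\le\delta$ for every $P\in\cP(\epsilon/2,c)$.
\end{enumerate}
\end{theorem}

The proof appears in Supplementary Appendix~\ref{app:test}. Part (a)
places no restriction on the size of the common effect or on the accuracy
of the working model. Part (b) compares the two tests at each CATE
function separately, so any adaptivity of the oracle's test is inherited.
The lower bound on $\sqrt n\,\epsilon$ only requires the oracle to control
its level over a range of common effects that is several standard errors
wide.

Along any sequence of working models with
$\epsilon_n\max\{1,\sup|s_x|\}\to0$ and $\sqrt n\,\epsilon_n\to\infty$, we
may let $\eta$ and $\delta$ tend to zero slowly. If $c\to1$, then
$N=(1+o(1))n$ units reproduce the oracle's power function up to $o(1)$.

Complete randomization with treated fraction $p$ requires only a small
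change. Draw independent Bernoulli treatment labels for
$\lfloor N-N^{2/3}\rfloor$ slots, and fill each slot with an unused unit
from the corresponding arm. Do not reject if an arm runs out, which has
vanishing probability. Outside this event the slots can be coupled exactly
with a sample satisfying Assumption~\ref{asm:design}. Hence the
unconditional level is preserved and the power changes by $o(1)$.

\section{Optimal Power}

\subsection{An Efficiency Bound for Arbitrary Alternatives}

Fix a covariate distribution and a least favorable model \eqref{eq:lf}
with $v\ge1$ and $|\psi|\le B/2$. Let $\mathcal T$ be any nonempty class
of functions bounded by $\epsilon/2$. Let $\Pi_n^{\rm or}$ be the supremum,
over oracle tests on $n$ units, of the worst-case power in the working
model over CATEs in $\mathcal T$. Let $\Pi_n$ be the supremum, over valid
tests on $n$ units, of the worst-case power over all
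$P\in\cP(\epsilon/2,1+\eta)$ with this covariate distribution and
$\tau\in\mathcal T$.

\begin{corollary}[Efficiency Bound]\label{cor:bound}
Under the conditions of Theorem~\ref{thm:test} with $c=1+\eta$,
\[
\Pi_n\ \le\ \Pi_n^{\rm or}\ \le\ \Pi_N+\delta .
\]
The second inequality remains true if $\Pi_N$ is restricted to the
sequential tests \eqref{eq:test}.
\end{corollary}

The proof appears in Supplementary Appendix~\ref{app:cor}. The quantity
$\Pi_N$ involves the working model only through $b$, $v$ and $\epsilon$.
Thus, knowing the outcome distribution beyond its mean and variance is
worth at most a factor $(1+\eta)^2$ in sample size and $\delta$ in power.
The same amounts bound the combined cost of finite-sample validity and of
the sequential format. At a population outside the working model, a
particular test may do better than this guarantee by exploiting other
features of the outcomes.

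\subsection{Gaussian Oracles and Randomization Tests}\label{sec:gauss}

Let $p=1/2$ and $v\ge1$, and consider the Gaussian model
\begin{equation}\label{eq:gauss}
Y_i=b(X_i)+(T_i-1/2)\tau(X_i)+\sqrt{v(X_i)}\,e_i/2,\qquad e_i\sim N(0,1),
\end{equation}
in which $\psi_i\sim N(\tau(X_i),v(X_i))$ given $X_i$. Its density is not
affine in the CATE, but it is close to affine.

\begin{corollary}[Gaussian Benchmark]\label{cor:gauss}
Fix $B$ and $\alpha$. Suppose $n^{1/2}\epsilon_n\to\infty$ and
$n^{1/4}\epsilon_n\to0$. Let $\phi_n$ be any tests that have level $\alpha$
given the covariates under \eqref{eq:gauss}, for every constant effect in
$[-\epsilon_n,\epsilon_n]$. Then there are valid tests $\phi_n^*$ on
$(1+o(1))n$ units whose power at $P$ is within $o(1)$ of the power of
$\phi_n$ under \eqref{eq:gauss} with the same covariate distribution and
CATE. This holds uniformly over all $P$ that satisfy
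Assumptions~\ref{asm:design}--\ref{asm:moment}, $|\tau|\le\epsilon_n/2$,
and $\V(\psi_i\mid X_i=x)\le v(x)$.
\end{corollary}

The proof appears in Supplementary Appendix~\ref{app:cor}. When $\tau$ is
constant, the data in \eqref{eq:gauss} are distributed as if every unit had
the same effect. Every exact randomization test of that sharp null is
therefore an eligible $\phi_n$, whatever ML statistic it uses. In this
regime, passing from Fisher's null to Neyman's costs neither finite-sample
validity nor asymptotic power.

\subsection{Necessity of the Conditions}

In parts (a) and (b) below, the working model is the \emph{sign model}
$\Pr(\psi_i=\pm1)=(1\pm\mu)/2$, for which $I=1$.

\begin{proposition}[Limits of the Results]\label{prop:limits}
Let $p=1/2$, $b=0$, $B\ge16$, and $\alpha\le1/2$.
\begin{enumerate}
\item[(a)] For all $\epsilon\in(0,1]$ and $n\ge2$, there are an oracle test
$\phi$ and $P\in\cP(\epsilon/2,1)$ such that every valid test on
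$N\le Bn/8$ units has power at most $\E_{Q^P}\phi-\alpha\epsilon/20$ at
$P$.
\item[(b)] Fix $\epsilon\in(0,1/B]$. There are procedures $\phi_n$ that
output a partition of the covariate space into two groups, such that for
any procedures on $N\le2n$ units the supremum in
Theorem~\ref{thm:transfer} is at least $1-8/B-o(1)$ as $n\to\infty$.
\item[(c)] If $\epsilon_n\le1$ and $n^{1/4}\epsilon_n\to\infty$, the
conclusion of Corollary~\ref{cor:gauss} fails for $v=1$ and some tests
$\phi_n$.
\end{enumerate}
\end{proposition}

The proof appears in Supplementary Appendix~\ref{app:limits}. Part (a)
shows that the loss of power cannot vanish unless the effects do. Part (b)
separates validation from discovery. The attainable power depends on the
noise only through its variance, but the quality of the best discoverable
subgroups does not. In particular, Theorem~\ref{thm:transfer} cannot be
obtained by transforming the real data into data from the working model.
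Part (c) arises because the Gaussian oracle can detect heterogeneity from
inflated variance, which is compatible with Neyman's null.

\section{Concluding Remarks}

Against weak effects, a sequential test of Neyman's null can be valid in
finite samples and still match any oracle calibrated given the covariates
in an affine working model. The price is a moment bound and a vanishing
fraction of the sample, and power requires a nearly correct variance. The
complexity of the heterogeneity plays no role.

The main remaining questions are computational and quantitative. Our proof
gives a value of $\log(1/\kappa)$ that is polynomial in $B$, $1/\eta$ and
$1/(\alpha\delta)$, while Proposition~\ref{prop:limits}(a) only forces
$\kappa$ to be of order $\delta/\alpha$ or less. It is also open which ML
algorithms allow the scores $\Delta_i(t)$ to be approximated efficiently.

\section*{References}
\begingroup
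\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain
statistical procedures in nonparametric problems. \emph{Annals of
Mathematical Statistics} 27, 1115--1122.

Brown, L. D. and Low, M. G. (1996). Asymptotic equivalence of nonparametric
regression and white noise. \emph{Annals of Statistics} 24, 2384--2398.

Canonne, C. L., Kamath, G., McMillan, A., Smith, A., and Ullman, J. (2019).
The structure of optimal private tests for simple hypotheses. In
\emph{ACM Symposium on Theory of Computing}.

Chernozhukov, V., Demirer, M., Duflo, E., and Fern\'andez-Val, I. (2025).
Fisher--Schultz lecture: Generic machine learning inference on
heterogeneous treatment effects in randomized experiments, with an
application to immunization in India. \emph{Econometrica} 93.

Crump, R. K., Hotz, V. J., Imbens, G. W., and Mitnik, O. A. (2008).
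Nonparametric tests for treatment effect heterogeneity. \emph{Review of
Economics and Statistics} 90, 389--405.

Ding, P., Feller, A., and Miratrix, L. (2016). Randomization inference for
treatment effect variation. \emph{Journal of the Royal Statistical Society,
Series B} 78, 655--671.

Fava, B. (2026). Cross-fitting under nonregularity: Normality and inference
via locality. arXiv:2610.02944.

Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric
regression. \emph{Mathematical Methods of Statistics} 11, 1--36.

He, E. and Yan, Z. (2026). Non-normal limits and joint calibration of
cross-fitted heterogeneity tests. arXiv:2611.15333.

Imai, K. and Li, M. L. (2025). Statistical inference for heterogeneous
treatment effects discovered by generic machine learning in randomized
experiments. \emph{Journal of Business \& Economic Statistics} 43.
arXiv:2203.14511.

Koning, N. W. and van Meer, S. (2025). Anytime validity is free: Inducing
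sequential tests. arXiv:2501.03982.

Kunisky, D. (2024). Low coordinate degree algorithms I: Universality of
computational thresholds for hypothesis testing. arXiv:2403.07862.

Lesieur, T., Krzakala, F., and Zdeborov\'a, L. (2015). MMSE of
probabilistic low-rank matrix estimation: Universality with respect to the
output channel. In \emph{Allerton Conference on Communication, Control, and
Computing}.

Lou, M., Bresler, G., and Pananjady, A. (2024). Computationally efficient
reductions between some statistical models. arXiv:2402.07717.

Luedtke, A. R. and van der Laan, M. J. (2016). Statistical inference for
the mean outcome under a possibly non-unique optimal treatment strategy.
\emph{Annals of Statistics} 44, 713--742.

Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by
betting on the mean of bounded data. arXiv:2608.21694.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential
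privacy. In \emph{IEEE Symposium on Foundations of Computer Science}.

Mossel, E., O'Donnell, R., and Oleszkiewicz, K. (2010). Noise stability of
functions with low influences: Invariance and optimality. \emph{Annals of
Mathematics} 171, 295--341.

Romano, J. P. and Wolf, M. (2000). Finite sample nonparametric inference
and large sample efficiency. \emph{Annals of Statistics} 28, 756--778.

Stein, C. (1956). Efficient nonparametric testing and estimation. In
\emph{Third Berkeley Symposium on Mathematical Statistics and Probability},
vol.~1, 187--195.

Torgersen, E. (1991). \emph{Comparison of Statistical Experiments}.
Cambridge University Press.

Wager, S. (2024). Sequential validation of treatment heterogeneity.
arXiv:2405.05534.
\endgroup

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}\LARGE\bf Supplementary Appendix\end{center}

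\section{Three Lemmas}

Throughout this section, $R_1,\ldots,R_N$ are probability measures, and the
functions $s_i$ satisfy $\int s_i\,dR_i=0$ and
$\epsilon|s_i|\le\kappa\le1/2$. For $u\in\mathbb R^N$, put
\[
L_u(z)=\prod_{i=1}^N\{1+u_is_i(z_i)\}.
\]
For $\mu\in[-\epsilon,\epsilon]^N$, let $\E_\mu$ denote expectation under
the product measure with density $L_\mu$ with respect to
$\bigotimes_iR_i$. A function is \emph{$\gamma$-stable} if changing one
argument changes its value by at most $\gamma$. We identify a procedure
with its vector of output probabilities.

\begin{lemma}[Stabilization]\label{lem:stable}
For every procedure $f$ with $k\ge2$ outputs and every $d>0$, there is a
procedure $F$ such that $\TV(\E_\mu F,\E_\mu f)\le d$ for all
$\mu\in[-\epsilon,\epsilon]^N$, and each $F_j$ is $\gamma$-stable with
$\gamma=4\kappa(\log k)/d$.
\end{lemma}

\begin{proof}
For $O\subseteq\{1,\ldots,k\}$, put
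$\ell_{\mu,O}(F)=\sum_{j\in O}\E_\mu(f_j-F_j)$. The total variation
distance is the maximum of this quantity over $O$. It is affine in each
$\mu_i$, so it suffices to bound it for $\mu\in\{-\epsilon,\epsilon\}^N$.

Let $\pi$ be a probability distribution on the finitely many pairs
$(\mu,O)$. With $h=d/(2\log k)$, define
\[
M=\sum_{\mu,O}\pi(\mu,O)L_\mu,\qquad
r_j=\frac1M\sum_{\mu,\,O\ni j}\pi(\mu,O)L_\mu,\qquad
F_j^\pi=\frac{e^{r_j/h}}{\sum_le^{r_l/h}} .
\]
The entropy of $F^\pi$ is at most $\log k$, which gives
$\sum_jr_jF_j^\pi\ge\max_jr_j-h\log k$. Since $\E_0M=1$,
\begin{equation}\label{eq:best}
\sum_{\mu,O}\pi(\mu,O)\ell_{\mu,O}(F^\pi)
=\E_0\Bigl\{M\sum_jr_j(f_j-F_j^\pi)\Bigr\}\le d/2 .
\end{equation}

Changing one $z_i$ multiplies every $L_\mu$ by a factor in
$[\omega^{-1},\omega]$, where $\omega=(1+\kappa)/(1-\kappa)$. It therefore
multiplies $r_j\in[0,1]$ by a factor in $[\omega^{-2},\omega^2]$, and
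changes it by at most $1-\omega^{-2}\le4\kappa$. Moreover,
\[
\sum_l|\partial F_j^\pi/\partial r_l|=2F_j^\pi(1-F_j^\pi)/h\le1/(2h).
\]
So $F_j^\pi$ is stable with constant $2\kappa/h=\gamma$. The same holds for
every $F$ in the convex hull of the $F^\pi$.

The vectors $(\ell_{\mu,O}(F))_{\mu,O}$, for $F$ in this hull, form a
convex set. Suppose it missed the open convex set of vectors whose
coordinates are all less than $d$. A separating hyperplane would give a
distribution $\pi$ with $\sum\pi\,\ell(F)\ge d$ throughout the hull,
contradicting \eqref{eq:best}. Hence some $F$ in the hull has all
$\ell_{\mu,O}(F)<d$.
\end{proof}

The last inequality is strict, so by continuity $F$ can be taken to be a
rational mixture of rules $F^\pi$ with rational $\pi$. We always use the
first such mixture in a fixed enumeration. This makes $F$ a measurable
function of the covariates in the applications below.

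For a set $S$ of indices, write $\zeta_S=\prod_{i\in S}\zeta_i$.

\begin{lemma}[A Moment Inequality]\label{lem:hyper}
Let $\zeta_1,\ldots,\zeta_N$ be independent with $\E\zeta_i=0$,
$\E\zeta_i^2\le r<1$, and $\E|\zeta_i|^3\le m$. Put $q=2+(1-r)/(3+m)$. For
all real coefficients $a_S$,
\[
\Bigl\|\sum_Sa_S\zeta_S\Bigr\|_q^2\le\sum_Sa_S^2 .
\]
\end{lemma}

\begin{proof}
First consider $a+a'\zeta_1$. We may assume $a\ge0$ and $a^2+a'^2=1$. The
inequality $|a+y|^3\le a^3+3a^2y+3ay^2+|y|^3$ gives
$\E|a+a'\zeta_1|^3\le a^2+(3+m)a'^2$. By the arithmetic--geometric mean
inequality, $|y|^q\le(3-q)y^2+(q-2)|y|^3$. Hence
\[
\E|a+a'\zeta_1|^q\le a^2+a'^2\{(3-q)r+(q-2)(3+m)\}\le1 .
\]
In general, write the polynomial as $A+\zeta_NA'$, with $A$ and $A'$ free
of $\zeta_N$. The one-variable case and Minkowski's inequality give
\[
\|A+\zeta_NA'\|_q^2\le\|A^2+A'^2\|_{q/2}\le\|A\|_q^2+\|A'\|_q^2 ,
\]
and induction completes the proof.
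\end{proof}

We use the convex function $g(u)=u_-^q$ twice below. For $2<q\le3$, its
second derivative $q(q-1)u_-^{q-2}$ is H\"older continuous with exponent
$q-2$ and constant $q(q-1)$. Taylor's formula therefore gives
\begin{equation}\label{eq:taylor}
\bigl|g(u+y)-g(u)-g'(u)y-\tfrac12g''(u)y^2\bigr|\le|y|^q .
\end{equation}

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $F$ be $\gamma$-stable with values in $[0,1]$, and let
$\beta(u)=\E_0(FL_u)$ for $u\in\mathbb R^N$. Let $\xi_1,\ldots,\xi_N$ be
independent with means $\mu_i\in[-\epsilon,\epsilon]$ and
$\|\xi_i-\mu_i\|_3\le B$. Suppose that, for some $\lambda\in[1/2,1)$,
\[
J_i=\int\frac{s_i^2}{1+\mu_is_i}\,dR_i\le1,\qquad J_i\V(\xi_i)\le\lambda^4 .
\]
Then, with $q=2+(1-\lambda^2)/(3+8B^3)$ and $C=4/(1-\lambda^2)$,
\[
\text{(a) }\ \E\,\beta(\xi)_-^q\le C\gamma^{q-2},\qquad
\text{(b) }\ \sum_i\|\partial_i\beta(\xi)\|_q^2\le C,\qquad
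\text{(c) }\ \|\partial_i\beta(\xi)\|_q\le2\gamma .
\]
\end{lemma}

\begin{proof}
Let $Z$ have density $L_\mu$ and be independent of $\xi$. Let $\E_i$
integrate out $Z_i$. Define
\[
e_i=\frac{s_i(Z_i)}{\sqrt{J_i}\,\{1+\mu_is_i(Z_i)\}},\qquad
\zeta_i=\frac{\sqrt{J_i}\,(\xi_i-\mu_i)}{\lambda},
\]
with $e_i=0$ if $J_i=0$. The nonzero $e_i$ are independent with mean zero
and variance one, so their products $e_S$ are orthonormal. The $\zeta_i$
satisfy Lemma~\ref{lem:hyper} with $r=\lambda^2$ and $m=8B^3$.

\emph{Smoothing.} Let $G=\prod_i\{\lambda\,\mathrm{Id}+(1-\lambda)\E_i\}F$.
It is an average of conditional expectations of $F$, so it takes values in
$[0,1]$ and is $\gamma$-stable. Also $\E(Ge_S)=\lambda^{|S|}\E(Fe_S)$.
Since $L_\xi/L_\mu=\prod_i(1+\lambda\zeta_ie_i)$, we obtain
\begin{equation}\label{eq:expand}
\beta(\xi)=\sum_S\E(Ge_S)\,\zeta_S ,
\end{equation}
which holds as an identity of polynomials in $\xi$. Put $D_i=G-\E_iG$, so
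that $|D_i|\le\gamma$. Let $F=\sum_SF_S$ be the Hoeffding decomposition of
$F(Z)$. Then $G=\sum_S\lambda^{|S|}F_S$, and
\begin{equation}\label{eq:influence}
\sum_i\|D_i\|_2^2=\sum_S|S|\lambda^{2|S|}\|F_S\|_2^2\le\frac1{1-\lambda^2}.
\end{equation}

\emph{Parts (b) and (c).} For $S\ni i$ we have $\E(Ge_S)=\E(D_ie_S)$.
Differentiating \eqref{eq:expand}, and applying Lemma~\ref{lem:hyper} and
Bessel's inequality, gives
\[
\|\partial_i\beta(\xi)\|_q^2
\le\frac{J_i}{\lambda^2}\sum_{S\ni i}\{\E(D_ie_S)\}^2\le4\|D_i\|_2^2 .
\]
Both claims follow.

\emph{Part (a).} For a random variable $H$ that does not depend on
$\zeta_i$, define
\[
K_iH=\E_iH+\zeta_i\,\E_i(He_i).
\]
Condition on all variables other than $Z_i$ and $\zeta_i$. By
Lemma~\ref{lem:hyper} and Bessel's inequality, the conditional $L^q$ norm
of $K_iH$ is at most the conditional $L^2$ norm of $H$. It follows that
$\|K_iH\|_q\le\|H\|_q$.

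Let $H_i=K_1\cdots K_iG$. Then $H_0=G\ge0$, and $H_N=\beta(\xi)$ by
\eqref{eq:expand}. Operators acting on different coordinates commute. So,
with $A=\E_iH_{i-1}$,
\[
H_{i-1}=A+W,\qquad H_i=A+W',
\]
where
\[
W=K_1\cdots K_{i-1}D_i,\qquad W'=K_iW=\zeta_i\,\E_i(We_i).
\]
Given all variables other than $Z_i$ and $\zeta_i$, the variable $A$ is
constant, $W$ and $W'$ have mean zero, and the variance of $W'$ is at most
that of $W$. Since $g''\ge0$, inequality \eqref{eq:taylor} gives
\[
\E g(H_i)-\E g(H_{i-1})\le\|W\|_q^q+\|W'\|_q^q\le2\|D_i\|_q^q
\le2\gamma^{q-2}\|D_i\|_2^2 .
\]
Sum over $i$, and use $g(H_0)=0$ and \eqref{eq:influence}.
\end{proof}

\section{Proof of Theorem~\ref{thm:transfer}}\label{app:transfer}

Take $\kappa\le\eta/8$ and condition on the covariates. Denote an erased
observation by $\perp$. The thinned working model has the form of the
previous section, with
\[
R_i=(1-\rho)\delta_\perp+\rho Q_{x_i},\qquad s_i(z)=s_{x_i}(z),\qquad
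s_i(\perp)=0 .
\]
In particular, $\beta_j(u)=\E_0(F_jL_u)$, and $\sum_j\beta_j(u)=1$ for all
$u\in\mathbb R^N$.

Let $\bar\beta(\mu)$ be the output distribution of $\phi$ when it is
applied to a uniformly random ordered subset of $n$ of the $N$ units, with
$Z_i\sim Q_{x_i,\mu_i}$. The number of kept observations is binomial with
mean $N\rho\ge n$, and $N\rho-n\ge N\rho\eta/4$. By Chebyshev's inequality,
fewer than $n$ are kept with probability at most $16/(\eta^2n)\le d$.
Otherwise the subset used by $f$ is uniform. Together with
Lemma~\ref{lem:stable}, this shows that
\begin{equation}\label{eq:close}
\TV\bigl((\beta_j(\mu))_j,\ \bar\beta(\mu)\bigr)\le2d
\qquad\text{for all }\mu\in[-\epsilon,\epsilon]^N .
\end{equation}

Let $\lambda$ and $q$ be as in \eqref{eq:const}. Because
$(1+\eta/2)(1-\eta/8)\ge1+\eta/4$,
\[
J_i\le\frac{\rho I(x_i)}{1-\kappa}\le\frac{\lambda^4I(x_i)}{c}\le1 .
\]
Hence Lemma~\ref{lem:extra} applies to each $F_j$ and to any independent
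variables that satisfy
\begin{equation}\label{eq:eligible}
|\E\xi_i|\le\epsilon,\qquad\|\xi_i-\E\xi_i\|_3\le B,\qquad
\V(\xi_i)I(x_i)\le c .
\end{equation}

For $P\in\cP(\epsilon,c)$, the pseudo-outcomes satisfy \eqref{eq:eligible}.
Put $\mu_i=\tau(x_i)$. Since $\beta_j$ is affine in each argument,
independence gives $\E\beta_j(\psi)=\beta_j(\mu)$. Let
$m=\sum_j\beta_j(\psi)_-$. The output probabilities of $\phi^\dagger$ are
$\beta_j(\psi)_+/(1+m)$, and this vector is within $2m$ of
$(\beta_j(\psi))_j$ in the $\ell_1$ norm. So the conditional law of
$\phi^\dagger$ is within
\[
\E m+2d\le k(C\gamma^{q-2})^{1/q}+2d
\]
of $\bar\beta(\mu)$ in total variation. By \eqref{eq:gamma}, this is at most
$3d=\delta$ if $\kappa$ is small enough, depending only on
$(B,k,\eta,\delta)$. Finally, the average of $\bar\beta(\mu)$ over the
covariates is the law of $\phi$ under $Q^P$. \qed

\section{Proof of Theorem~\ref{thm:test}}\label{app:test}

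The conditions imply $n\ge16/(\eta^2d)$ and $4w\le\epsilon$. So
\eqref{eq:close} holds, and Lemma~\ref{lem:extra} applies under
\eqref{eq:eligible}. We now write $F$, $\beta$ and $\bar\beta$ for the
coordinates that correspond to rejection. All probabilities are conditional
on the covariates.

\paragraph{Part (a).}
Let $t$ be the common effect, and condition also on the random order.
Assumption~\ref{asm:moment} gives $\V(\bar\psi)\le B^2/N$, so
$\Pr(t\notin\cI)\le d$. If $|t|>\epsilon$, then $\cE$ implies $t\notin\cI$,
and $\E\phi^*\le d\le\alpha$.

Now let $|t|\le\epsilon$, and drop $t$ from the notation. Since $\phi$ is an
oracle test, \eqref{eq:close} gives $0\le U_0\le\alpha+2d$. Both $\Delta_j$
and $V_j$ are functions of $\psi_1,\ldots,\psi_{j-1}$, and $V_j$ is
nondecreasing in $j$. Define
\[
W_i=U_0+\sum_{j\le i}\one\{V_j\le\theta\}\,\Delta_j(\psi_j-t).
\]
On $\{V_j\le\theta\}$, we have $|\Delta_j|\le\theta^{1/q}$ and
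$W_{j-1}=U_{j-1}$. Hence $W_i$ is a martingale in $L^3$ with mean $U_0$. Use
\eqref{eq:taylor}, Assumption~\ref{asm:moment}, and
$g''(u)/2\le3u_-^{q-2}$ to obtain
\[
\E g(W_N)\le\E\sum_j\one\{V_j\le\theta\}
\bigl\{3B^2\Delta_j^2(U_{j-1})_-^{q-2}+B^q|\Delta_j|^q\bigr\}
\le3B^3\theta=d^q .
\]
Thus $\E(W_N)_-\le d$, and so $\E(W_N)_+\le\alpha+3d$. On the event
$\cE\cap\{t\in\cI\}$, Equation~\eqref{eq:seq} gives $W_N=\beta(\psi)$.
Therefore
\[
\E\bigl[\min\{1,\beta(\psi)_+\}\one_{\cE}\bigr]
\le\Pr(t\notin\cI)+\E(W_N)_+\le\alpha+4d ,
\]
which proves $\E\phi^*\le\alpha$.

\paragraph{Part (b).}
Let $P\in\cP(\epsilon/2,c)$, $\mu_i=\tau(x_i)$, and
$t_0=N^{-1}\sum_i\mu_i$. The main task is to show that $\cE$ is likely. With
probability at least $1-d$, we have $|\bar\psi-t_0|\le w$, and then
\[
\cI\subseteq\cI_0:=[t_0-2w,\,t_0+2w]\subseteq[-\epsilon,\epsilon].
\]
It remains to bound $\sup_{t\in\cI_0}V_N(t)$.

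\emph{Step 1: Uniformity in $t$.} Let $\sigma_1,\ldots,\sigma_N$ be
independent uniform signs. For a set $S$ of units, let $\xi^S$ have
coordinates $\psi_l$ for $l\in S$ and $t_0+\sigma_l$ for $l\notin S$. Since
$I\le1\le c$ and $B\ge1$, every $\xi^S$ satisfies \eqref{eq:eligible}.

Fix the order, and let $S_i$ be the set of the first $i$ units. For
$t\in\cI_0$, put
\[
\Lambda_t=\prod_l\{1+(t-t_0)\sigma_l\}.
\]
This is a probability density for $\sigma$, under which the variables
$t_0+\sigma_l$ are independent with mean $t$. Its $L^2$ norm is at most
$e^{2Nw^2}=e^{2B^2/d}=:\Lambda$. Because $\beta$ is affine in each argument,
\[
U_i(t)=\E_\sigma\{\Lambda_t\,\beta(\xi^{S_i})\},\qquad
\Delta_i(t)=\E_\sigma\{\Lambda_t\,\partial_i\beta(\xi^{S_{i-1}})\}.
\]
Apply the Cauchy--Schwarz inequality in $\sigma$, and then Jensen's
inequality. This yields
\[
\Bigl\|\sup_{t\in\cI_0}U_i(t)_-\Bigr\|_q
\le\Lambda\|\beta(\xi^{S_i})_-\|_q,\qquad
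\Bigl\|\sup_{t\in\cI_0}|\Delta_i(t)|\Bigr\|_q
\le\Lambda\|\partial_i\beta(\xi^{S_{i-1}})\|_q .
\]
H\"older's inequality and parts (a) and (c) of Lemma~\ref{lem:extra} now
give
\begin{equation}\label{eq:budget}
\E\sup_{t\in\cI_0}V_N(t)\le\Lambda^q\,\chi(\gamma)
\sum_{i=1}^N\|\partial_i\beta(\xi^{S_{i-1}})\|_q^2 ,
\end{equation}
where $\chi(\gamma)=(C\gamma^{q-2})^{(q-2)/q}+(2\gamma)^{q-2}$.

\emph{Step 2: Averaging over the order.} Return to the original labels, and
put $a(l,S)=\|\partial_l\beta(\xi^S)\|_q^2$. The derivative does not depend
on coordinate $l$, so $a(l,S)=a(l,S\setminus\{l\})$. By
Lemma~\ref{lem:extra}(b), $\sum_la(l,S)\le C$ for every $S$.

For $0\le m<N$, let $\bar a_m$ be the average of $a(l,S)$ over pairs with
$|S|=m$ and $l\notin S$. Summing over $l\notin S$ and averaging over sets of
size $m$ gives $(N-m)\bar a_m\le C$. Summing over $l\in S$ and averaging
over sets of size $m+1$ gives $(m+1)\bar a_m\le C$. Hence
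$\bar a_m\le2C/(N+1)$. Under a uniformly random order, the sum in
\eqref{eq:budget} has expectation $\sum_m\bar a_m\le2C$.

\emph{Step 3: Conclusion.} The constants $C$, $\Lambda$, $q$ and $\theta$
depend only on $(B,\alpha,\eta,\delta)$. By \eqref{eq:gamma}, we can choose
$\kappa\le\eta/8$, depending only on these, so that
\[
2C\Lambda^q\chi(\gamma)\le d\theta,\qquad 2(C\gamma^{q-2})^{1/q}\le d .
\]
The first inequality and Markov's inequality give $\Pr(\cE^c)\le2d$. The
second inequality and Lemma~\ref{lem:extra}(a), applied to both $F$ and
$1-F$, show that the expected distance from $\beta(\psi)$ to $[0,1]$ is at
most $d$. Also $\E\beta(\psi)=\beta(\mu)$, which is within $2d$ of
$\bar\beta(\mu)$. The leading factor in \eqref{eq:test} differs from one by
at most $4d/\alpha$. Altogether,
\[
|\E\phi^*-\bar\beta(\mu)|\le4d/\alpha+2d+d+2d\le9d/\alpha=\delta .
\]
Averaging over the covariates completes the proof. \qed

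\section{Proofs of Corollaries~\ref{cor:bound} and~\ref{cor:gauss}}
\label{app:cor}

\paragraph{Corollary~\ref{cor:bound}.}
The conditions $v\ge1$ and $|\psi|\le B/2$ imply $B\ge2$. Under $Q_{x,\mu}$,
the pseudo-outcome has mean $\mu$, satisfies $|\psi-\mu|\le B$, and has
variance at most $(1+\kappa)v(x)\le(1+\eta)v(x)$. Hence every valid test is
an oracle test. Moreover, the working populations with CATE in $\mathcal T$
are among the populations that define $\Pi_n$. This gives the first
inequality. For the second, apply Theorem~\ref{thm:test} to each oracle test
and take the supremum. \qed

\paragraph{Corollary~\ref{cor:gauss}.}
Under \eqref{eq:gauss}, $T_i$ is independent of $(X_i,\psi_i)$, and $Y_i$ is
a function of $(X_i,T_i,\psi_i)$. Let $Q_x$ be the law of $(T_i,Y_i)$ when
$\tau(x)=0$, and put $z=\psi/\sqrt{v(x)}$. Take
\[
s_x=v(x)^{-1/2}\,z\,\one\{|z|\le\epsilon_n^{-1/2}\}.
\]
Then $I(x)\le1/v(x)\le1$, and Assumption~\ref{asm:weak} holds with
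$\kappa=\epsilon_n^{1/2}\to0$.

Let $a=\mu/\sqrt{v(x)}$, so that $|a|\le\epsilon_n$. In $L^2(Q_x)$,
\[
\|e^{az/2-a^2/4}-1-az/2\|_2^2=2+a^2/4-2e^{-a^2/8}(1+a^2/4)=O(\epsilon_n^4).
\]
Furthermore, $\|az-\mu s_x\|_2\le\epsilon_n^2\|z^3\|_2$, and
$|\sqrt{1+y}-1-y/2|\le y^2$ for $|y|\le1$. So the squared Hellinger distance
between the Gaussian law and $Q_{x,\mu}$ is $O(\epsilon_n^4)$, uniformly in
$x$ and $\mu$. Given any covariates, the two laws of $n$ observations are
therefore within $\nu_n=O(\sqrt n\,\epsilon_n^2)=o(1)$ in total variation.

It follows that $\alpha\phi_n/(\alpha+\nu_n)$ is an oracle test whose power
is uniformly within $o(1)$ of the Gaussian power of $\phi_n$. For fixed
$\eta$ and $\delta$, Theorem~\ref{thm:test} applies with $c=1$ for all large
$n$. Let $\eta$ and $\delta$ tend to zero sufficiently slowly. \qed

\section{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

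Any conditional law of $\psi_i$ can be realized, with $T_i$ independent of
$(X_i,\psi_i)$, by taking $Y_i(1)=-Y_i(0)=\psi_i/2$. In parts (a) and (b) we
specify populations in this way.

\paragraph{Part (a).}
Let $X_i=1$ with probability $1/n$ and $X_i=0$ otherwise. Let $P$ be the
sign model with $\tau(1)=a=\epsilon/2$ and $\tau(0)=0$. The oracle picks a
unit $i$ with $X_i=1$ and a unit $j$ with $X_j=0$, and rejects with
probability $\alpha\{1+(\psi_i-\psi_j)/2\}$. If there is no such pair, it
rejects with probability $\alpha$. This is an oracle test. A pair exists
with probability at least $1/2$, so the power is at least $\alpha(1+a/4)$.

Now modify $P$ at $x=1$ by replacing $\psi_i$ with $-B$ with probability
$a/(B+a)$. The modified population satisfies $H_0$ and
Assumption~\ref{asm:moment}. At $x=1$, the original law is at most $1+a/B$
times the modified one. Given $m$ units with $X_i=1$, a valid test therefore
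has power at most $\alpha(1+a/B)^m$. Averaging over $m$ bounds its power by
\[
\alpha e^{aN/(nB)}\le\alpha e^{a/8}\le\alpha(1+0.15a).
\]
The gap is at least $\alpha a/10=\alpha\epsilon/20$.

\paragraph{Part (b).}
Let $X_i$ be uniform on $\{1,\ldots,n\}$, and let
$\tau(x)=\epsilon\sigma_x$ with independent uniform signs $\sigma_x$. Encode
a partition by a function $h$ with values $\pm1$, and put
$\Gamma(h)=n^{-1}\sum_xh(x)\tau(x)$.

In the sign model, let $\phi_n$ set $h(x)$ equal to the first pseudo-outcome
observed at $x$, or to $1$ if there is none. Given the covariates, the terms
of $\Gamma$ are independent. Each has mean $\epsilon^2$ if $x$ was observed,
and mean zero otherwise. Hence $\Gamma\to(1-e^{-1})\epsilon^2$ in
probability, and $\Pr(\Gamma\ge\epsilon^2/2)\to1$.

Let $P$ instead put probability $\{1\pm B\tau(x)\}/(2B^2)$ on $\psi_i=\pm B$
and the rest on zero. Then $P\in\cP(\epsilon,1)$. The laws of one
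observation under $\sigma_x=\pm1$ are at total variation distance
$\epsilon/B$, so
\[
\E\sum_x\bigl|\E(\sigma_x\mid\text{data})\bigr|\le N\epsilon/B .
\]
For any procedure, the positive part of the posterior mean of $\Gamma$ thus
has expectation at most $2\epsilon^2/B$. The signs are independent given the
data, so the posterior variance of $\Gamma$ is at most $\epsilon^2/n$. The
inequalities of Markov and Chebyshev give
$\Pr(\Gamma\ge\epsilon^2/2)\le8/B+o(1)$. For at least one sign vector, the
two probabilities of this event differ by $1-8/B-o(1)$ or more.

\paragraph{Part (c).}
Let $\phi_n$ reject when $\sum_i(\psi_i-\bar\psi)^2$ exceeds the upper
$\alpha$ quantile of $\chi^2_{n-1}$. It has level $\alpha$ under
\eqref{eq:gauss} with $v=1$ and any constant effect. Let $N\ge n$ bound the
sample size of a competing valid test. Take $X_i$ uniform on $nN^2$ points,
and $\tau(x)=\sigma_x\epsilon_n/2$ with independent uniform signs, in model
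\eqref{eq:gauss}.

Covariate values are repeated with probability at most $1/n$. After
averaging over the signs, the data are therefore within $1/n$ in total
variation of a sample in which $\psi_i$ is independent of $(X_i,T_i)$ and
has law
\[
\tfrac12N(\epsilon_n/2,1)+\tfrac12N(-\epsilon_n/2,1).
\]
That population satisfies $H_0$ and Assumption~\ref{asm:moment}, so the
valid test has average power at most $\alpha+1/n$. Its variance is
$1+\epsilon_n^2/4$, its fourth moment is bounded, and
$\sqrt n\,\epsilon_n^2\to\infty$. So the average power of $\phi_n$ tends to
one. For at least one sign vector, the gap in power is $1-\alpha-o(1)$ or
more. \qed

\end{document}
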